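# Private and Continual Counting with a Single Recurrence

Claude

*Autonomous unpublished manuscript*

*How short can the proof be that a private counter may run forever and stay accurate?* Chan, Shi and Song showed that the running count of an unbounded bit stream can be released with $\epsilon$-differential privacy and error $O(\frac{1}{\epsilon}(\log t)^{1.5}\log\frac1\delta)$ at time $t$, except with probability $\delta$. The proofs we know first analyze a counter with a time bound and then combine infinitely many copies of it. We prove the theorem directly. Each output is an earlier output, plus the bits that have arrived since, plus one Laplace variable. Privacy and utility take one paragraph each.

Key Words and Phrases: Continual counting, differential privacy, unbounded streams

## 1. INTRODUCTION

A website that displays how many people have bought a product updates that number for as long as the product is on sale. Two consecutive exact counts reveal whether a purchase took place between them, so the counts must be perturbed. The website seldom knows how long it will keep publishing, and therefore cannot tune the noise to the length of the stream.

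Chan, Shi and Song [Chan et al. 2011] proved that poly-log error is possible even in this setting. Their solution has three parts: a Binary Mechanism for streams of known length, a Logarithmic Mechanism that reports at powers of 2, and a Hybrid Mechanism that coordinates the two. This paper is motivated by the question: *can the unbounded counter be analyzed as quickly as the time-bounded one?*

### 1.1. Contributions

*A direct proof of the main theorem.* We reprove the following result, which is Corollary 4.8 of [Chan et al. 2011]. Definitions are in Section 2.

**THEOREM 1.1.** *For every $\epsilon>0$ there is an unbounded, $\epsilon$-differentially private counting mechanism that is $(O(\frac1\epsilon\cdot(\log t)^{1.5}\cdot\log\frac1\delta),\delta)$-useful at time $t$, for all $t\in\mathbb N$ and $0<\delta<1$.*

As usual, logarithms inside $O(\cdot)$ are taken to be at least 1. Our explicit bound is $\frac5\epsilon(1+\log_2 t)^{1.5}\ln\frac2\delta$. We also recover the $\sqrt{\log(1/\delta)}$ dependence for large $t$ and the $O(\log t)$ words of memory obtained by Chan et al. Their further results on consistency, pan privacy and range queries are not treated here.

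*What becomes simpler.* The mechanism is Equation (1), and its analysis is Theorems 3.1 and 3.2. These use two standard properties of the Laplace distribution, both proved in Section 2.3. The whole argument has the ingredients that earlier proofs spend on the time-bounded case alone. The reduction to that case is replaced by one inequality: a partial sum that contains the $s$-th bit has length at most $s$. Table I compares our proof with the two simplest earlier ones we know, which are described in Section 1.2.

**Table I. Steps in proofs of Theorem 1.1.**

| Step | Hybrid Mechanism | Restarts with reused roots | This paper |
|---|---|---|---|
| Laplace shift and tail bounds | yes | yes | yes |
| Counting partial sums per bit and per output | yes | yes | yes |
| A separate theorem for a time-bounded counter | yes | yes | no |
| Composing privacy over restarted counters | yes | yes | no |
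| Combining the errors of different counters | yes | yes | no |
| A second mechanism and a split of $\epsilon$ | yes | no | no |

*An unbounded Binary Mechanism.* As a by-product, Section 4 shows that the original Binary Mechanism also satisfies Theorem 1.1 after a change of noise scales alone. The rescaling in [Chan et al. 2011, Corollary 4.4] loses a factor $\frac1\theta(\log t)^\theta$, where $\theta>0$. Section 4 is not needed for the main proof.

### 1.2. Related Work

*Most closely related work.* Time-bounded tree counters were found independently by Chan et al. [2011] and Dwork et al. [2010]. The Hybrid Mechanism cuts time into epochs of doubling length. It spends half of $\epsilon$ on a fresh tree counter in each epoch, and the other half on the epoch totals. Qiu and Yi [2022, Section 2.3] give a concise account. A leaner variant takes each epoch total from the root of that epoch's tree. We recall this variant from Dong et al. [2023], and it is probably folklore.

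When our recurrence is unrolled, it uses the same partial sums as the Hybrid Mechanism, with different noise. Thus we claim neither a new error rate nor a new family of intervals. Our contribution is one rule for all the intervals and all the noise scales, and the direct analysis that this rule allows.

*Borrowed techniques.* Stepping back by the lowest binary digit is the indexing of Fenwick [1994], and it underlies the Binary Mechanism. Andersson et al. [2025] index tree noise by time steps, as we do. Andersson et al. [2024] handle unbounded streams by discarding the dyadic intervals that start at the origin, and prove privacy by shifting the noise. Both ideas appear below. Their guarantee is of a different kind, since the privacy loss of a bit grows with its age. Laplace noise is due to Dwork et al. [2006], and our tail bound is the usual Chernoff calculation, as in [Chan et al. 2011].

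*Other unbounded counters.* For approximate differential privacy, Jacobsen and Fawaz [2025] avoid restarts by using infinite Toeplitz factorizations, at a small cost in the rate. Andersson et al. [2026] show that some such cost is unavoidable for Toeplitz factorizations, and reach the optimal leading constant by tuning the doubling construction. These mechanisms use Gaussian noise and do not give Theorem 1.1.

*Constants and lower bounds.* Smaller constants for a known time bound $T$ appear in [Andersson et al. 2025; Arkhipov and Kalinin 2026]. For fixed $\epsilon<1$, every mechanism has expected maximum error $\Omega(\log^2T)$ [Bairaktari et al. 2026; Harrison and Leeman 2026] and mean squared error $\Omega(\log^3T)$ [Harrison and Leeman 2026]. None of these results is used in our proofs.

## 2. PRELIMINARIES

### 2.1. Continual Counting Mechanism

Let $\mathbb N=\{1,2,\ldots\}$. A *stream* is a sequence $\sigma\in\{0,1\}^{\mathbb N}$. Following Chan et al., we call $\Sigma[i,j]:=\sigma(i)+\cdots+\sigma(j)$ a *p-sum*. The true count is $c(t):=\Sigma[1,t]$, with $c(0):=0$. We write
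$$\ell(t):=\lfloor\log_2t\rfloor+1 .$$
This is the number of binary digits of $t$, and also the number of powers of 2 (including 1) that are at most $t$.

*Definition 2.1 (Unbounded Counting Mechanism).* An unbounded counting mechanism is a randomized map $\mathcal M$ from streams to $\mathbb R^{\mathbb N}$ whose $t$-th output is computed from $\sigma(1),\ldots,\sigma(t)$ and internal randomness. We write $\mathcal M(\sigma)$ for the output sequence, and $\mathcal M(t)$ for its $t$-th term.

*Definition 2.2 (Utility).* We call $\mathcal M$ $(\lambda,\delta)$-useful at time $t$ if $\Pr[|\mathcal M(t)-c(t)|>\lambda]\le\delta$ on every stream.

### 2.2. Differential Privacy

*Definition 2.3 (Differential Privacy).* We call $\mathcal M$ $\epsilon$-differentially private if
$$\Pr[\mathcal M(\sigma')\in S]\le e^\epsilon\Pr[\mathcal M(\sigma)\in S]$$
whenever $\sigma$ and $\sigma'$ differ in one position and $S\subseteq\mathbb R^{\mathbb N}$ is measurable.

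### 2.3. Tools

The Laplace distribution $\mathsf{Lap}(b)$ of scale $b$ has density $\frac1{2b}e^{-|z|/b}$. Its moment generating function is $u\mapsto 1/(1-b^2u^2)$ for $|u|<1/b$.

**FACT 1 (SHIFTING THE NOISE).** *Let $\gamma=(\gamma_t)_{t\in\mathbb N}$ have independent coordinates $\gamma_t\sim\mathsf{Lap}(b_t)$, and let $v\in\mathbb R^{\mathbb N}$ have finitely many nonzero entries. For every measurable $A\subseteq\mathbb R^{\mathbb N}$,*
$$\Pr[\gamma+v\in A]\le\exp\Big(\sum_t|v_t|/b_t\Big)\Pr[\gamma\in A].$$

PROOF. By the triangle inequality, the density of $\gamma_t+v_t$ is at most $e^{|v_t|/b_t}$ times that of $\gamma_t$. Fix the unshifted coordinates, multiply these bounds over the shifted ones, and integrate. $\square$

**LEMMA 2.4 (TAIL BOUND).** *Let $Y$ be a sum of at most $m$ independent Laplace variables, each of scale at most $b$. Let $0<\delta<1$ and $L:=\ln\frac2\delta$. Then $\Pr[|Y|>b\max\{\sqrt{8mL},4L\}]\le\delta$.*

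PROOF. Put $x:=\min\{\sqrt{L/(2m)},\frac12\}$, so that the threshold equals $2bL/x$. Since $x\le\frac12$, we have $(1-x^2)^{-1}\le1+2x^2\le e^{2x^2}$. Therefore
$$E[e^{xY/b}]\le(1-x^2)^{-m}\le e^{2mx^2}\le e^L .$$
Markov's inequality gives $\Pr[Y>2bL/x]\le e^{L-2L}=\delta/2$, and $Y$ is symmetric. $\square$

## 3. AN UNBOUNDED COUNTING MECHANISM

### 3.1. Intuition

Suppose that at time $t$ a counter looks back $h(t)$ steps. It takes the output it gave then, adds the bits that have arrived since, and adds fresh noise. For privacy, each bit should be read only a few times. For utility, repeated look-backs should reach time 0 quickly.

The choice $h(t)=1$ meets only the first goal, and $h(t)=t$ meets only the second. The Binary Mechanism takes $h(t)$ to be the largest power of 2 dividing $t$. On an infinite stream this has one defect: whenever $t$ is a power of 2 it looks back to time 0, so every bit is read infinitely often.

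We require the divisor to be *proper*. After the first step, the counter then never looks back more than halfway, and the $s$-th bit is read at most $\ell(s)$ times in the entire run. The current time can therefore set the noise scale.

### 3.2. Look-Back Mechanism

Let $h(1):=1$. For $t\ge2$, let $h(t)$ be **the largest power of 2 that is a proper divisor of $t$**. In particular, $h(t)=1$ for odd $t$.

> **Algorithm 1: Look-Back Mechanism $\mathcal M$**
>
> **Input:** A privacy parameter $\epsilon$ and a stream $\sigma\in\{0,1\}^{\mathbb N}$.
>
> **Initialization:** $\mathcal M(0):=0$.
>
> **For each** $t\in\mathbb N$, draw an independent $\gamma_t\sim\mathsf{Lap}(\ell(t)/\epsilon)$ and output
> $$\mathcal M(t):=\mathcal M(t-h(t))+\Sigma[t-h(t)+1,\,t]+\gamma_t. \tag{1}$$

We say that step $t$ *reads* position $s$ if $t-h(t)<s\le t$. For example, position 5 is read by steps 5, 6 and 8 and by no others. The look-backs from time 13 are $13\to12\to8\to4\to2\to1\to0$.

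*Differential Privacy.* We count the steps that read a given position.

**THEOREM 3.1 (DIFFERENTIAL PRIVACY).** *The Look-Back Mechanism is $\epsilon$-differentially private.*

PROOF. Let $\sigma$ and $\sigma'$ differ only at $s$, and suppose that step $t$ reads $s$. Then $t$ is the least multiple of $h(t)$ that is at least $s$, so $t$ is determined by $h(t)$. Moreover $h(t)\le s$: this is clear for $t=1$, and otherwise $h(t)\le t-h(t)<s$ because $h(t)$ is a proper divisor. As $h(t)$ is a power of 2, at most $\ell(s)$ steps read $s$. Each of them has $t\ge s$, and hence noise scale at least $\ell(s)/\epsilon$. Put $v_t:=\sigma'(s)-\sigma(s)$ at these steps and $v_t:=0$ elsewhere. By (1), the run on $\sigma'$ with noise $\gamma$ has the same outputs as the run on $\sigma$ with noise $\gamma+v$. Fact 1 now gives the claim, with exponent at most $\ell(s)\cdot\epsilon/\ell(s)=\epsilon$. $\square$

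*Utility.* We count the look-backs from a given time.

**THEOREM 3.2 (UTILITY).** *Let $t\in\mathbb N$, $0<\delta<1$ and $L:=\ln\frac2\delta$. The Look-Back Mechanism is $(\lambda,\delta)$-useful at time $t$, where*
$$\lambda=\frac{4\ell(t)}{\epsilon}\max\Big\{\sqrt{\ell(t)L},\ L\Big\}\le\frac5\epsilon\,\ell(t)^{1.5}\ln\frac2\delta .$$

PROOF. By (1), the error $Z_t:=\mathcal M(t)-c(t)$ satisfies
$$Z_0=0,\qquad Z_t=Z_{t-h(t)}+\gamma_t. \tag{2}$$
So $Z_t$ is the sum of $\gamma_u$ over the positive $u$ visited by iterating $u\mapsto u-h(u)$ from $t$. This map erases the last 1 in the binary expansion of $u$ until a single 1 is left, which takes fewer than $\ell(t)$ steps. It then descends through the $\ell(t)$ powers of 2 that are at most $t$, and reaches 0. Thus $Z_t$ is a sum of fewer than $2\ell(t)$ independent Laplace variables of scale at most $\ell(t)/\epsilon$, and Lemma 2.4 gives $\lambda$. The final inequality holds because $L>\ln2>16/25$, so that $\sqrt L\le\frac54L$. $\square$

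Theorems 3.1 and 3.2 together prove Theorem 1.1.

*Remark 3.3.* When $\ell(t)\ge\ln\frac2\delta$, we have $\lambda=\frac4\epsilon\ell(t)^{1.5}\sqrt{\ln(2/\delta)}$. This is the sharper bound in footnote 1 of [Chan et al. 2011]. For a guarantee at all times, use failure probability $\delta/(2t^2)$ at time $t$ and note that $\ell(t)\le\ln(4t^2/\delta)$. With probability at least $1-\delta$, the error is then at most $\frac4\epsilon\ell(t)\ln(4t^2/\delta)$ for every $t$ simultaneously.

*Implementation with small memory.* The mechanism can output $c(t)+Z_t$, computing $Z_t$ by (2). If $h(t)=2^j$, then $t-h(t)$ is the latest multiple of $2^j$ before $t$. After step $t$ it therefore suffices to store $t$, $c(t)$ and, for each $0\le j<\ell(t)$, the value of $Z$ at the latest multiple of $2^j$. This takes $\ell(t)+2$ words.

## 4. THE BINARY MECHANISM WITHOUT A TIME BOUND

The descent through the powers of 2 in Theorem 3.2 is all that remains of the doubling epochs. It too can be removed, at the price of a second noise scale.

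Let $g(t)$ be the largest power of 2 dividing $t$, proper or not. Equation (1) with $g$ in place of $h$ uses exactly the p-sums of the Binary Mechanism. To run that mechanism forever, Chan et al. [2011, Section 4.1] choose the noise of a p-sum according to its length. We choose it according to the time at which the p-sum ends:
$$b_t:=\begin{cases}4\ell(t)^{1.5}/\epsilon&\text{if $t$ is a power of 2,}\\ 4\ell(t)/\epsilon&\text{otherwise.}\end{cases}$$
The larger scale is affordable because each output contains only one such variable.

**THEOREM 4.1.** *With $g$ in place of $h$ and $\gamma_t\sim\mathsf{Lap}(b_t)$, Algorithm 1 is $\epsilon$-differentially private. For all $t\in\mathbb N$ and $0<\delta<1$, it is $(\frac{32}\epsilon\ell(t)^{1.5}\ln\frac4\delta,\delta)$-useful at time $t$.*

PROOF. Define the shift $v$ as in Theorem 3.1, using $g$. Steps that are not powers of 2 have $g(t)=h(t)$, so by that proof they contribute at most $\epsilon/4$ to $\sum_t|v_t|/b_t$. The powers of 2 contribute at most $\frac\epsilon4\sum_{k\ge1}k^{-1.5}\le\frac{3\epsilon}4$. Applying Fact 1 to truncations of $v$ proves the privacy inequality for every event that depends on finitely many outputs. These events form an algebra, and the inequality is preserved under monotone limits. By the monotone class theorem it holds for all measurable events.

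The map $u\mapsto u-g(u)$ always erases the last binary 1 of $u$. Hence the error at time $t$ is a sum of at most $\ell(t)$ of the variables $\gamma_u$ with $u\le t$, and exactly one of these indices is a power of 2. Apply Lemma 2.4 with failure probability $\delta/2$ to that variable ($m=1$, $b=4\ell(t)^{1.5}/\epsilon$), and again to the sum of the others ($m=\ell(t)$, $b=4\ell(t)/\epsilon$). Since $\ln\frac4\delta>1$, each threshold is at most $\frac{16}\epsilon\ell(t)^{1.5}\ln\frac4\delta$. A union bound finishes the proof. $\square$

## 5. CONCLUSION AND OPEN PROBLEMS

The theorem of Chan, Shi and Song follows from one recurrence and two counts. Position $s$ is read at most $\ell(s)$ times, and time $t$ is fewer than $2\ell(t)$ look-backs from time 0. No counter with a time bound is needed along the way.

We have not optimized constants. It would be interesting to know whether the best known constants for time-bounded counting under pure differential privacy can be reached on unbounded streams by an equally short argument.
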